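\documentclass{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\xb}{\bar x_1}
\newcommand{\cS}{\mathcal S}

\title{\bf A Short Energy Proof of Adaptive Current Regulation\\ for the More Electric Aircraft}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a More Electric Aircraft, the battery current has to be regulated without knowledge of the load. Cavallo, Canciello and Russo proposed an adaptive sliding manifold for this task. We give a short proof of their current control theorem: if the state and the adaptive parameter respect given bounds, and two inequalities on the gain hold, then the manifold is reached in finite time and the current tends to its reference. Convergence follows from one exact energy identity, valid for every positive gain, so the two further gain conditions of the original theorem can be dropped. One constant in the original statement appears to be misprinted, and the short proof uses its corrected value. A separate argument covers the constant as printed. In that case the state can leave the manifold, but it eventually stays there and the current still converges.
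\end{abstract}

\section{Introduction}
In the More Electric Aircraft, a bidirectional Buck-Boost Converter Unit (BBCU) connects the high voltage bus of the generator to the low voltage bus of the battery. The converter normally charges the battery at constant current, and it reverses the power flow when the generator needs help. Supervised sliding manifold strategies for these tasks were developed in~\cite{CCG}. To cope with an unknown load, Cavallo, Canciello and Russo~\cite{CCR} adapt the slope of the manifold by integrating the current error. Adaptive manifolds are studied further in~\cite{CCLR}, and a second order sliding mode design is given in~\cite{RC}.

Our subject is Theorem~1 of~\cite{CCR}, on current control. Its proof computes the equivalent control, derives the reduced dynamics and translates their equilibrium to the origin. The derivative of a Lyapunov function then contains indefinite quadratic, cubic and quartic terms. These are dominated near the equilibrium by weighted Young inequalities, at the price of a lower and an upper bound on the adaptation gain. We know of no simpler proof in the literature.

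All these steps can be avoided by a different choice of reference. We measure the bus voltage from \emph{the voltage at which the present slope would give the desired current}. The control then cancels from the energy balance, and the only indefinite term left is a total derivative. Nothing remains to be estimated, and the argument is not confined to a neighbourhood of the equilibrium.

The tools are classical. The energy in the increment goes back to Sanders and Verghese~\cite{SV}; it underlies passivity-based PI control~\cite{HOLE} and appears in~\cite[Lemma~1]{CCR}. Moving references are common in passivity-based design~\cite{OLNS}, and adding the integral of a nonlinearity to a quadratic form is the device of Lur'e and Postnikov (see~\cite{Khalil}). The sign test for the sliding function follows~\cite{CCR}. What we contribute is the choice of reference for this closed loop, the resulting identity, and the analysis of the printed constant.

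Section~\ref{sec:model} recalls the model. Section~\ref{sec:control} states the assumptions, gives the short proof and then treats the printed constant. An example in Section~\ref{sec:example} shows why that constant needs separate treatment, and Section~\ref{sec:concl} concludes.

\section{BBCU Model}\label{sec:model}
Let $x_1$ be the inductor current, and let $x_2$ and $x_3$ be the voltages of the high and low voltage buses. The model of~\cite{CCR} is
\begin{equation}\label{eq:model}
L\dot x_1=ux_2-x_3,\qquad
C_H\dot x_2=g-ux_1,\qquad
C_L\dot x_3=x_1-\frac{x_3-E_L}{R_L},
\end{equation}
where $u$ is the switch position and
\[
g=I-Gx_2,\qquad I=\frac{E_H}{R_H},\qquad G=\frac1{R_H}+\frac1{R_D}.
\]
Here $E_H,R_H$ describe the generator, $E_L,R_L$ the battery and $R_D$ the load. All circuit parameters are positive constants. In the notation of~\cite{CCR}, $g/C_H=\beta_H-\alpha x_2$.

\section{BBCU Control}\label{sec:control}
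\subsection{Control Law and Assumptions}
Given a current reference $\xb$ and a gain $\gamma>0$, the controller is
\begin{equation}\label{eq:control}
\dot k=\gamma(\xb-x_1),\qquad \sigma=kx_2-x_1,\qquad
u=\begin{cases}0&\text{if }\sigma<0,\\ 1&\text{if }\sigma>0.\end{cases}
\end{equation}
The sliding manifold is $\cS=\{(k,x):\sigma=0\}$. Solutions are meant in the sense of Filippov~\cite{Filippov}: they are absolutely continuous and satisfy (\ref{eq:model})--(\ref{eq:control}) almost everywhere, with $u(t)\in[0,1]$ on $\cS$.

As in~\cite{CCR}, we consider solutions that satisfy, for all $t\ge0$,
\begin{equation}\label{eq:box}
\begin{gathered}
|k|<K,\qquad X_j^-\le x_j\le X_j^+\quad(j=1,2,3),\\
\text{where}\quad X_1^-<\xb<X_1^+,\qquad 0<X_3^-\le X_3^+<X_2^-.
\end{gathered}
\end{equation}
Let $\psi$ be the maximum of $|g|/C_H$ over $X_2^-\le x_2\le X_2^+$; it is called $|\psi_1|$ in~\cite{CCR}. Our gain conditions are
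\begin{align}
\gamma L(X_1^+-\xb)X_2^++LK\psi&<X_3^-,\label{eq:G1}\\
\gamma L(\xb-X_1^-)X_2^++LK\psi&<X_2^--X_3^+.\label{eq:G2}
\end{align}
They are compared with those of~\cite{CCR} in Remark~\ref{rem:compare}.

\subsection{Adaptive Current Control}\label{sec:main}
The core of the proof is the following Lemma, which places no restriction on the gain.

\begin{lem}[Convergence on the Manifold]\label{lem:energy}
Let $\gamma>0$. If a solution of (\ref{eq:model})--(\ref{eq:control}) satisfies (\ref{eq:box}) and lies on $\cS$ for all large $t$, then $x_1(t)\to\xb$.
\end{lem}

\begin{proof}
On $\cS$ we have $x_1=kx_2$. If $\xb=0$, then $\dot k=-\gamma x_2k$, so $k$ and $x_1$ tend to zero. Otherwise $\kappa=k/\xb$ obeys $\dot\kappa=\gamma(1-\kappa x_2)$, which is at least $\gamma/2$ whenever $\kappa\le1/(2X_2^+)$. Hence, from some time on,
\[
w=\xb/k
\]
is defined and stays in the compact interval $[\,|\xb|/K,\,2X_2^+]\subset(0,\infty)$. Put $x_3^*=E_L+R_L\xb$ and
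\[
e_1=x_1-\xb,\qquad e_2=x_2-w,\qquad e_3=x_3-x_3^*.
\]
Then $e_1=ke_2$ and $\dot w=-w\dot k/k=\gamma we_2$, and (\ref{eq:model}) becomes
\begin{align*}
L\dot e_1&=ux_2-x_3^*-e_3,\\
C_H\dot e_2&=-ux_1+I-Gw-(G+\gamma C_Hw)e_2,\\
C_L\dot e_3&=e_1-e_3/R_L.
\end{align*}
Multiply these equations by $e_1,e_2,e_3$ and add. The terms in $u$ cancel, because $x_2e_1=kx_2e_2=x_1e_2$, and so do the terms in $e_1e_3$. Apart from two negative squares, there remains
\[
(I-Gw-kx_3^*)\,e_2=\Big(I-Gw-\frac{\xb x_3^*}{w}\Big)\frac{\dot w}{\gamma w}=-\frac{d}{dt}\Phi(w),
\qquad
\Phi(w)=\frac1\gamma\Big(Gw-I\ln w-\frac{\xb x_3^*}{w}\Big).
\]
Therefore $V=\frac12(Le_1^2+C_He_2^2+C_Le_3^2)+\Phi(w)$ satisfies
\begin{equation}\label{eq:identity}
\dot V=-(G+\gamma C_Hw)\,e_2^2-e_3^2/R_L .
\end{equation}
Since $V$ is bounded and $w>0$, the error $e_2$ is square integrable, and so is $e_1=ke_2$. A square integrable Lipschitz function tends to zero (Barbalat's lemma, see~\cite{Khalil}), and $e_1$ is Lipschitz by (\ref{eq:model}) and (\ref{eq:box}).
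\end{proof}

\begin{thm}[Adaptive Current Control]\label{thm:main}
Assume (\ref{eq:G1}) and (\ref{eq:G2}). Every solution of (\ref{eq:model})--(\ref{eq:control}) that satisfies (\ref{eq:box}) reaches $\cS$ within the time
\[
T_0=\frac{L(X_1^+-X_1^-)}{\min\{X_3^-,\,X_2^--X_3^+\}},
\]
never leaves $\cS$ once it is there, and has $x_1(t)\to\xb$.
\end{thm}

\begin{proof}
While $\sigma<0$ we have $L\dot x_1\le-X_3^-$, and while $\sigma>0$ we have $L\dot x_1\ge X_2^--X_3^+$. As $x_1$ stays in $[X_1^-,X_1^+]$, every closed time interval of length $T_0$ contains a zero of $\sigma$. Next,
\begin{equation}\label{eq:sigmadot}
L\dot\sigma=\gamma L(\xb-x_1)x_2+\frac{Lkg}{C_H}+x_3-u\Big(x_2+\frac{Lkx_1}{C_H}\Big).
\end{equation}
For $\sigma<0$ this is positive by (\ref{eq:G1}). For small $\sigma>0$ it is negative by (\ref{eq:G2}), because $kx_1=k^2x_2-k\sigma\ge-K\sigma$. So $|\sigma|$ cannot grow from zero, and Lemma~\ref{lem:energy} applies.
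\end{proof}

\begin{rem}[Relation to the original statement]\label{rem:compare}
In~\cite[Theorem~1]{CCR}, $K$ and $\gamma$ are called $K_{\max}$ and $\gamma_1$. The bounds (27) and (30) imposed on them there amount to (\ref{eq:G1}) and
\begin{equation}\label{eq:G2p}
\gamma L(\xb-X_1^-)X_2^++LK\psi'<X_2^--X_3^+,\qquad \psi'=\frac{|\psi_2|}{C_H}+\psi_3>0,
\end{equation}
where
\begin{equation}\label{eq:psi3}
\psi_2=\min\{X_1^-,-X_1^+\},\qquad C_H\psi_3=\max\{I-GX_2^+,\;GX_2^--I\}.
\end{equation}
The worst-case estimate in~\cite{CCR} needs $\psi_3$ to bound $|g|/C_H$, so $X_2^+$ and $X_2^-$ appear to have been interchanged in (\ref{eq:psi3}). Indeed, with (\ref{eq:psi3}) as it stands, $\cS$ need not be positively invariant (Section~\ref{sec:example}). Undoing the interchange gives $\psi_3=\psi$, and then (\ref{eq:G2p}) implies (\ref{eq:G2}). Theorem~\ref{thm:main} thus contains the corrected statement. It does not use the remaining hypotheses (24), (25) and (31) of~\cite{CCR}, the last of which is the pair of gain conditions $a(\gamma_1)>0$, $b(\gamma_1)>0$. The uncorrected constant is treated in Section~\ref{sec:printed}.
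\end{rem}

The proof in~\cite{CCR} also yields asymptotic stability of the equilibrium. This too can be read off from (\ref{eq:identity}). The range of $\xb$ below is hypothesis (25) of~\cite{CCR}, and $\xb\ne0$ is implicit there, since $a(\gamma_1)$ has $\xb$ in a denominator.

\begin{cor}[Stability]
Let $\xb\neq0$ and $-E_L/R_L<\xb<(I-GE_L)/(1+GR_L)$. Let $x_2^*$ be the larger root of $p(w)=Gw^2-Iw+\xb x_3^*$. For every $\gamma>0$, the equilibrium $k=\xb/x_2^*$, $x=(\xb,x_2^*,x_3^*)$ is locally asymptotically stable, and every solution covered by Lemma~\ref{lem:energy} converges to it.
\end{cor}

\begin{proof}
The bounds on $\xb$ say that $x_3^*>0$ and $p(x_3^*)<0$. So $p$ has one simple root on each side of $x_3^*$, and $u^*=x_3^*/x_2^*$ lies in $(0,1)$. At the equilibrium, (\ref{eq:sigmadot}) is a positive multiple of $u^*-u$. Nearby solutions therefore reach $\cS$ in time $O(|\sigma(0)|)$, and slide as long as they remain nearby. Since $\Phi'(w)=p(w)/(\gamma w^2)$, the function $V$ on $\cS$ has a strict local minimum at the equilibrium, and (\ref{eq:identity}) gives stability.

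On $\cS$ the coefficient of $u$ in (\ref{eq:sigmadot}) is negative, so sliding motions obey a smooth differential equation. By LaSalle's principle~\cite{Khalil}, the motions considered here approach an invariant set on which $\dot V=0$. There $e=0$, so the error equations give $uw=x_3^*$ and $u\xb=I-Gw$, whence $p(w)=0$. The smaller root is excluded by $x_2>x_3$.
\end{proof}

\subsection{Sliding under the Printed Gain Bound}\label{sec:printed}
This subsection is not needed for Theorem~\ref{thm:main}. It shows that even the hypotheses printed in~\cite{CCR} give convergence, together with permanent sliding after a finite time.

\begin{prop}[Printed Constant]\label{prop:printed}
Let $\xb\ne0$, and assume (\ref{eq:G1}) and (\ref{eq:G2p})--(\ref{eq:psi3}). Every solution of (\ref{eq:model})--(\ref{eq:control}) that satisfies (\ref{eq:box}) lies on $\cS$ for all large $t$, and hence $x_1(t)\to\xb$.
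\end{prop}

\begin{proof}
As in the proof of Theorem~\ref{thm:main}, $\sigma$ has arbitrarily late zeros, and $\sigma\ge0$ after the first one. We work after that time. Put
\[
d=g-x_1,\qquad \mu=x_2-x_3-\gamma L(\xb-x_1)x_2 .
\]
For $u=1$, (\ref{eq:sigmadot}) reads $L\dot\sigma=Lkd/C_H-\mu$. Call a state \emph{safe} if $Lkd/C_H<\mu$. The solution cannot leave $\cS$ from a safe state. While it slides it is $C^1$, with $u<1$ at safe states. By (\ref{eq:G2p}),
\begin{equation}\label{eq:mu}
\mu>(x_2-X_2^-)+LK\psi'+\gamma Lx_2(x_1-X_1^-)\ge LK\psi'>0 .
\end{equation}

Suppose that $x_1-\xb$ is eventually nonnegative or eventually nonpositive. It is then integrable, because $k$ is bounded, and being Lipschitz it tends to zero. Since $C_H\dot g=G(ux_1-g)$, the current $g$ approaches the segment between $0$ and $\xb$. On $\cS$ we have $kd=x_1(g-x_1)/x_2$, so all sufficiently late states on $\cS$ are safe, and we are done.

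Otherwise there is a time $t_0$ with $x_1(t_0)=\xb$ and $x_1>\xb$ just before. In each left neighbourhood of $t_0$, $\dot x_1<0$ on a set of positive measure. Almost everywhere on that set $u<\rho:=X_3^+/X_2^-<1$, hence $\sigma=\dot\sigma=0$ and
\[
0>\dot x_1=\dot kx_2+k(g-ux_1)/C_H\ge\dot kx_2+k(g-\rho x_1)/C_H .
\]
In the limit we obtain $\sigma=0$, $k\xb>0$ and $kd<0$ at $t_0$. Along the sliding motion from $t_0$, the parameter $k$ keeps the sign of $\xb$, by the equation for $\kappa$ in Lemma~\ref{lem:energy}. It suffices to show that this motion stays safe.

\emph{Charging, $\xb>0$.} Let $m(k)=Ik/(G+k)$, an increasing function of $k>0$. On $\cS$,
\[
d=I-(G+k)x_2,\qquad x_1-m(k)=-kd/(G+k).
\]
So $d<0$ and $m(k)<\xb$ at $t_0$. Consider the first time at which one of these inequalities fails. If $d=0$, then $x_1=m(k)\le\xb$, so $\dot k\ge0$; also $C_H\dot x_2=(1-u)x_1>0$, so $\dot d<0$. If instead $d<0$ and $m(k)=\xb$, then $x_1>\xb$ and $\dot k<0$. Neither is possible at a first failure. Thus $kd<0$ throughout, and the motion stays safe.

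\emph{Discharging, $\xb<0$.} Reverse signs by writing
\[
c=-k,\quad i=-x_1=cx_2,\quad r=-\xb,\quad N=-X_1^-,\quad h=-g,\quad D=h-i .
\]
We have $0<i\le N$ and $h(t_0)<r<N$, so the equation $C_H\dot h=G(ui-h)$ keeps $h<N$. By (\ref{eq:psi3}), $G(x_2-X_2^-)+C_H\psi'\ge N+h$, and (\ref{eq:mu}) gives
\[
\mu>\min\{1/G,\;LK/C_H\}\,(N+h).
\]
If $LK/C_H\le1/G$, the motion is safe, since either $D\le0$ or $cD<K(N+h)$. We may therefore assume $G\mu>N+h$ throughout. At $t_0$ we have $G\mu<Gx_2=I+h$, so $N<I$. Hence $x_2<2I/G$, and $\dot c=\gamma(r-cx_2)$ keeps $c>Gr/(2I)$. In particular, $i>r/2$ whenever $h>0$.

By (\ref{eq:mu}), the state is safe as long as
\[
B=cD/C_H-\gamma x_2(N-i)\le0 .
\]
Now $B(t_0)<0$; suppose that $B$ has a first zero. Since $N-i\ge0$ and $N-i>D$, at that zero $D>0$ and $c/C_H>\gamma x_2$. Also $G-c=(I+D)/x_2>0$ and $h>i>r/2$. Eliminating $u$ from (\ref{eq:model}) on $\cS$ gives $(C_H+Lc^2)\dot x_2=-D-c\mu$. Together with $\dot D=(G-c)\dot x_2+\gamma x_2(i-r)$, this yields
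\[
(C_H+Lc^2)\dot D=-(G-c)D-c^2x_3-c(G\mu-i)+\gamma C_Hx_2(i-r)<0,
\]
because $G\mu-i>N$ and $\gamma C_Hx_2(i-r)<cN$. Finally, $C_H\dot x_2=ui-h\le-D$ and $Gx_2>N$, so
\[
\dot B=\Big(\frac c{C_H}-\gamma x_2\Big)\dot D-\frac{\gamma(i-r)D}{C_H}+\gamma(Gx_2-N+i)\dot x_2
<-\frac{\gamma(2i-r)D}{C_H}<0 .
\]
This is impossible at a first zero, so the motion stays safe.
\end{proof}

\section{Numerical Example}\label{sec:example}
Under the printed hypotheses, the state need not remain on $\cS$ after its first contact. Take
\[
L=C_H=C_L=\gamma=\xb=1,\quad R_H=R_D=10^{-3},\quad R_L=0.1,\quad E_H=200,\quad E_L=90,
\]
with $K=0.02$ and the bounds $x\in[0.95,1.1]\times[99,100]\times[90,91]$. Then $g=2000(100-x_2)$, $\psi=2000$, $\psi_3=0$ and $\psi'=1.1$. Conditions (\ref{eq:G1}) and (\ref{eq:G2p}) read $50<90$ and $5.022<8$. The reference lies in the required range, and the quantities $a(\gamma_1)\approx8\cdot10^5$ and $b(\gamma_1)\approx2000$ of~\cite{CCR} are positive. Yet at the point $k=1/99$, $x=(1,99,90)$ of $\cS$, formula (\ref{eq:sigmadot}) gives
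\[
\dot\sigma\ge1999/99-9>0\qquad\text{for every }u\in[0,1].
\]
A solution starting there leaves $\cS$.

This solution does satisfy (\ref{eq:box}). As long as $0.95<x_1<1.1$ and $|k|<K$, the model keeps $x_2$ and $x_3$ in their intervals, and (\ref{eq:G1}) keeps $\sigma\ge0$. Thus $x_1\le100k$ and $\dot k\ge1-100k$, so $k\ge0.01$. It follows that $x_1\ge0.99$, since this holds on $\cS$ and $x_1$ increases off $\cS$. Now consider $\ell=200k-x_1$, which starts below $1.05$. Off $\cS$ we have $\dot\ell\le2-8<0$. On $\cS$, $\ell>1.05$ forces $x_1>1.02$, and then, almost everywhere,
\[
\dot\ell=(200-x_2)(1-x_1)-k\dot x_2\le-2+0.022<0 .
\]
Hence $0.99\le x_1\le100k\le\ell\le1.05$, and the bounds on $x_1$ and $k$ are never reached.

\section{Conclusions}\label{sec:concl}
Once the bus voltage is measured from $\xb/k$, convergence on the adaptive manifold reduces to the identity (\ref{eq:identity}). Restrictions on the gain serve only to keep the state on the manifold, and no lower bound on it is needed. As in~\cite{CCR}, the bounds (\ref{eq:box}) are assumed and the load is constant. The voltage control mode of~\cite{CCR} uses a different adaptation law and has not been considered here.

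\end{document}
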